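\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the limit theorem for the two-stage multivariate weighted least squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the theorem of Armillotta (2023) on the strong consistency, asymptotic normality and efficiency of the two-stage Multivariate Weighted Least Squares Estimator (MWLSE). The usual argument proves uniform convergence of the Hessian computed with the estimated weights. This step is shown to be unnecessary. The score is linearized once, at the true value, jointly in the mean and weight parameters, and the ergodic theorem is applied to the normalized remainder. The only limit theorems imported are Birkhoff's theorem and the martingale central limit theorem. One argument covers both stages, removes one of the original moment conditions and yields an almost sure expansion of the estimator.
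\end{abstract}

\section{Introduction}

Vectors of counts, durations or binary outcomes are often described by a parametric conditional mean alone, because a tractable joint distribution is hard to specify. The parameter can then be estimated by conditional least squares (Klimko and Nelson, 1978) or by quasi-likelihood (Gourieroux et al., 1984). Precision is gained by weighting the residuals with an inverse conditional covariance, which is fitted in a preliminary stage.

For observation-driven models this procedure was studied by Aknouche and Francq (2023) in the univariate case and by Armillotta (2023) in the multivariate case. A general treatment of two-step estimators for dependent data is given by Wooldridge (1994). The main result of Armillotta (2023), Theorem~2 of that paper, has three parts: the two-stage MWLSE is strongly consistent, it is asymptotically normal, and its limiting covariance is smallest when the working covariance is correct. The difficulty is that the fitted weights depend on the whole sample, so that the score is no longer a martingale.

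A shorter proof of all three parts is presented here. It rests on two observations. First, each term of the score satisfies a Lipschitz bound \emph{at the true value} with an integrable constant. This is enough to average its first-order expansion, even when its derivative at nearby points has no integrable bound. Second, the score is a predictable matrix times a residual. At the true value, the whole derivative of that matrix is multiplied by the innovation and averages to zero. The curvature of the mean and the estimation of the weights are thus removed in the same line.

The tools are classical, and only their combination is claimed as new. Lemma~\ref{lem} uses the device of Wald (1949). On a compact set it is equivalent to the uniform law of large numbers, and more general versions are due to Korf and Wets (2001) and Choirat et al.\ (2003); its short proof is included. The consistency argument follows Wald (1949) and Jennrich (1969). Normalized remainders are central in Pollard (1985), and the way the error term is absorbed is that of van der Vaart (1998, Thm.~5.21). The principle that a preliminary estimator is harmless when the expected cross derivative vanishes is explained in Newey and McFadden (1994, Sec.~6). The efficiency bound is the Gauss--Markov computation, also used by Armillotta (2023).

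Section~\ref{sec:standard} reviews the existing proofs. Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:ex} gives two examples concerning the assumptions, and Section~\ref{sec:concl} contains closing remarks. The proof is in the Appendix.

\section{Redundancy of the standard argument}\label{sec:standard}

Besides identification and a central limit theorem, the proof in Armillotta (2023) establishes five uniform convergence statements. With the labels used there, they concern
\begin{itemize}[nosep]
\item[(i)] the criterion with the limiting weights;
\item[(iii)] the change in the criterion caused by estimating the weights;
\item[(b)] the Hessian with the limiting weights;
\item[(c)] the change in the Hessian caused by estimating the weights;
\item[(d)] the derivative of the score in the weight parameter.
\end{itemize}
Three of these invoke the functional ergodic theorem in Straumann and Mikosch (2006, Thm.~2.7), and consistency is deduced from a lemma of P\"otscher and Prucha (1997). The score is expanded in the mean parameter, and then both the score and the Hessian are expanded in the weight parameter. The scheme of Wooldridge (1994) is similar.

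A familiar shortcut is to stack the estimating equations of the two stages (Newey and McFadden, 1994, Sec.~6). It does not give the present theorem, in which the nuisance estimator has a known rate but need not solve an estimating equation. The fixed-point arguments of Jacod and S{\o}rensen (2018) and Kuchibhotla (2018) still control the derivative of the score on a whole neighbourhood.

In the proof below, (i) and (iii) become one application of Lemma~\ref{lem}. Statements (b), (c), (d) and the three expansions are replaced by the single identity \eqref{lin} and a second application of the lemma. No derivative is averaged away from the true value and no random matrix is inverted. Example~\ref{ex:weak} shows that the Hessian step is really absent: the proof applies to a model in which the integrable envelope required by that step does not exist.

\section{Multivariate Weighted Least Squares Estimators}\label{sec:main}

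Let $\{Y_t\}_{t\in\mathbb Z}$ take values in $\R^d$ and let $\F_t=\sigma(Y_s,\,s\le t)$. The model is
\[
\E(Y_t\mid\F_{t-1})=\lambda_t(\theta_0),\qquad
\lambda_t(\theta)=\lambda(Y_{t-1},Y_{t-2},\dots;\theta),\qquad \theta\in\Theta\subset\R^m,
\]
with $\lambda$ measurable. Write
\[
e_t(\theta)=Y_t-\lambda_t(\theta),\qquad \eps_t=e_t(\theta_0),\qquad V_t=\E(\eps_t\eps_t'\mid\F_{t-1}).
\]
A \emph{weighting sequence} is a symmetric $d\times d$ matrix given by a fixed measurable function of $(Y_{t-1},Y_{t-2},\dots)$. A bar denotes a sample average, $\bar f_T=T^{-1}\sum_{t=1}^Tf_t$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$.

The first-stage MWLSE $\hat\theta_1$ is a measurable minimizer over $\Theta$ of $\sum_{t=1}^Te_t(\theta)'W_{1t}e_t(\theta)$, where $W_{1t}$ is a weighting sequence. The second stage uses a family of weighting sequences $W_t(\tau)=V_t^*(\tau)^{-1}$, $\tau\in\Tc=\Theta\times\Gamma$, where $V_t^*$ is a working covariance. Let $\hat\gamma\in\Gamma$ estimate a pseudo-true value $\gamma_0\in\Gamma$, and put $\hat\tau=(\hat\theta_1,\hat\gamma)$ and $\tau_0=(\theta_0,\gamma_0)$. The two-stage MWLSE is a measurable choice
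\begin{equation}\label{est}
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\bar l_T(\theta,\hat\tau),\qquad
l_t(\theta,\tau)=e_t(\theta)'W_t(\tau)e_t(\theta).
\end{equation}
The arguments $\theta$ and $\tau$ of $l_t$ vary independently.

\subsection{Asymptotic results}

Let $\partial_k=\partial/\partial\theta_k$, let $D_t(\theta)$ be the $d\times m$ Jacobian of $\lambda_t$, and put $D_t=D_t(\theta_0)$. The assumptions and their labels are those of Armillotta (2023), except that a clause of A4 placing $\lambda_t(\theta_0)$ in the interior of the mean space is omitted, since it is not needed. The first group refers to a weighting sequence $W_t$.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item $\{Y_t\}$ is ergodic and strictly stationary.
\item $\Theta$ is compact, $\lambda_t$ is a.s.\ continuous, and $\E\sup_\Theta e_t'W_te_t<\infty$.
\item $W_t$ is positive definite.
\item If $\theta\ne\theta_0$, then $\lambda_t(\theta)\ne\lambda_t(\theta_0)$ with positive probability.
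\item $\lambda_t$ is a.s.\ of class $C^2$ and, for all $k,l$,
\[
\E\sup_\Theta|(\partial_k\lambda_t)'W_t\,\partial_l\lambda_t|<\infty,\qquad
\E\sup_\Theta|(\partial_k\partial_l\lambda_t)'W_te_t|<\infty .
\]
\item $G_W=\E(D_t'W_tV_tW_tD_t)$ and $H_W=\E(D_t'W_tD_t)$ exist, and $H_W$ is positive definite.
\item $\theta_0$ is an interior point of $\Theta$.
\end{enumerate}
Set $\Sigma_W=H_W^{-1}G_WH_W^{-1}$.

\begin{theorem}\label{thm1}
Take $W_t=W_{1t}$. Conditions A1--A4 imply $\hat\theta_1\to\theta_0$ a.s., and A1--A7 imply $\sqrt T(\hat\theta_1-\theta_0)\xrightarrow{d}N(0,\Sigma_W)$.
\end{theorem}

For the second stage take $W_t=W_t(\tau_0)$. Conditions A2--A3 remain in force for the first-stage weights, which the original paper also denotes by $W_t$. Let $K_t=\sup_{\tau\in\Tc}\|\partial\operatorname{vec}W_t(\tau)/\partial\tau'\|$.

\begin{enumerate}[label=\textbf{B\arabic*}]
\item $\Tc$ is compact, $W_t(\cdot)$ is a.s.\ of class $C^1$, and $\E(K_t\sup_\Theta|e_t|^2)<\infty$.
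\item $\hat\gamma\to\gamma_0$ a.s.
\item For all $k,l$, the following variables are integrable:
\[
K_t\sup_\Theta|\partial_k\lambda_t|\,|\partial_l\lambda_t|,\qquad
K_t\sup_\Theta|e_t|\,|\partial_k\partial_l\lambda_t|,\qquad
K_t|\eps_t|\,|\partial_k\lambda_t(\theta_0)|.
\]
\item $\hat\tau-\tau_0=O_p(T^{-1/2})$.
\end{enumerate}

As in the original proof (Armillotta, 2023, eq.~(A.2)), B1 is understood to include the mean value inequality
\begin{equation}\label{mv}
\|W_t(\tau)-W_t(\tau_0)\|\le K_t|\tau-\tau_0|,\qquad\tau\in\Tc_0 .
\end{equation}
It is required here only on some non-random neighbourhood $\Tc_0$ of $\tau_0$ relative to $\Tc$. It holds automatically if $\Tc$ is convex or $\tau_0$ is an interior point. Without it the theorem is false; see Example~\ref{ex:mv}.

Two variants of the assumptions appear in the statement.
\begin{itemize}
\item[\textbf{A6*}] $G=\E(D_t'V_t^{-1}D_t)$ exists and is positive definite.
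\item[\textbf{B3*}] $C_t=K_t\sup_{\theta\in\Theta}\|D_t(\theta)\|\,|e_t(\theta)|$ is integrable.
\end{itemize}
Condition B3* follows from B1 and the first moment in B3, because
\[
2\|D_t(\theta)\|\,|e_t(\theta)|\le\sum_k|\partial_k\lambda_t(\theta)|^2+|e_t(\theta)|^2 .
\]
The next result therefore contains Theorem~2 of Armillotta (2023).

\begin{theorem}\label{thm2}
Assume A1--A4 and B1--B2.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\hat\theta\to\theta_0$ a.s.
\item Assume also A5--A7 and B3*, and let $S_T=T^{-1}\sum_{t=1}^TD_t'W_t\eps_t$. Then
\begin{equation}\label{rep}
\hat\theta-\theta_0=H_W^{-1}S_T+o\big(|S_T|+|\hat\tau-\tau_0|\big)\quad\text{a.s.}
\end{equation}
If B4 holds as well, then $\sqrt T(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma_W)$.
\item If $V_t^*(\tau_0)=V_t$, then \textup{(b)} holds with A6* in place of A6, and the limiting covariance is $G^{-1}$. Moreover, $\Sigma_W-G^{-1}$ is positive semi-definite for every weighting sequence $W$ satisfying A6.
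\end{enumerate}
\end{theorem}

\section{Examples on the role of the assumptions}\label{sec:ex}

The examples are not used in the proof. In both, $d=m=1$ and the $Y_t$ are independent and uniform on $(0,1)$.

\begin{ex}[No envelope for the Hessian]\label{ex:weak}
Let $\Theta=[-1,1]$, $\Gamma=[0,1]$, $\theta_0=\gamma_0=0$, $\hat\gamma=T^{-1/2}$, $W_{1t}=Y_{t-1}$ and
\[
\lambda_t(\theta)=\tfrac12+\theta+\tfrac12Y_{t-1}\sin(\theta/Y_{t-1}),\qquad W_t(\tau)=Y_{t-1}+\gamma .
\]
Then $K_t=1$, $\frac12\le D_t(\theta)\le\frac32$, and both $e_t$ and $Y_{t-1}\partial^2\lambda_t$ are bounded. Hence A1--A7, B1, B2 and B3* hold, B4 follows from Theorem~\ref{thm1}, and $\hat\theta$ is asymptotically normal.

At $\theta=\pi Y_{t-1}/2$, however, $|\partial^2\lambda_t|=1/(2Y_{t-1})$ and $\E(|e_t|\mid\F_{t-1})\ge1/4$. For $0<\delta\le1$ this gives
\[
\E\sup_{|\theta|\le\delta}|e_t\,\partial^2\lambda_t|\ge\int_0^{2\delta/\pi}\frac{dy}{8y}=\infty .
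\]
So B3 fails, and for every $\gamma>0$ the Hessian of $l_t$ in $\theta$ has no integrable envelope near $\theta_0$.
\end{ex}

\begin{ex}[Inequality \eqref{mv} cannot be omitted]\label{ex:mv}
Let $\lambda_t(\theta)=\theta\in[0,1]$, $\theta_0=\frac12$, $W_{1t}=1$, $\Gamma=\{0\}\cup\{1/n:n\ge1\}$, $\gamma_0=0$ and $\hat\gamma=1/T$. Choose smooth functions $\phi_n\ge0$ with disjoint compact supports in $(0,\infty)$ and with $\phi_n=1$ near $1/n$. Put
\[
W_t(\tau)=1+\sum_{n\le1/Y_{t-1}}n^2\phi_n(\gamma).
\]
The sum is finite and its derivative vanishes on $\Gamma$. Thus $K_t=0$, and A1--A7 and B1--B4 hold apart from \eqref{mv}.

The estimator $\hat\theta$ is the average of the $Y_t$ with weights $1+T^2\mathbf 1\{Y_{t-1}\le1/T\}$. For $T\ge8$ and $1\le t\le T$, consider the event that $Y_t>3/4$ and that $Y_{t-1}$ is the only one of $Y_0,\dots,Y_{T-1}$ not exceeding $1/T$. These $T$ events are disjoint, and each has probability at least $(4T)^{-1}(1-1/T)^{T-1}\ge(12T)^{-1}$. On each of them $\hat\theta\ge\frac34T/(T+1)\ge\frac23$. Hence $\mathrm P(\hat\theta\ge\frac23)\ge\frac1{12}$, and $\hat\theta$ is inconsistent.
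\end{ex}

\section{Conclusions}\label{sec:concl}

The limit theory of the two-stage MWLSE has been derived from one averaging lemma and one linearization at the true value. The moment condition that couples the second derivatives of the mean with the derivatives of the weights is not needed. The rate of the preliminary estimator is used only after the expansion \eqref{rep} has been obtained, so that \eqref{rep} also bounds the effect of preliminary estimators that converge more slowly than $T^{-1/2}$.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A.1\quad Proofs of the results}

Let $\xi_t$ be a vector given by a fixed measurable function of $(Y_t,Y_{t-1},\dots)$. Under A1 the following two theorems hold.
\begin{itemize}
\item (Birkhoff, 1931.) If $\E|\xi_t|<\infty$, then $\bar\xi_T\to\E\xi_t$ a.s.
\item (Billingsley, 1961, with the Cram\'er--Wold device.) If $\E|\xi_t|^2<\infty$ and $\E(\xi_t\mid\F_{t-1})=0$, then $\sqrt T\,\bar\xi_T\xrightarrow{d}N(0,\E\xi_t\xi_t')$.
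\end{itemize}
The model enters through the identity
\begin{equation}\label{orth}
\E(Q_t\eps_t\mid\F_{t-1})=0\quad\text{if $Q_t$ is $\F_{t-1}$-measurable and $Q_t\eps_t$ is integrable.}
\end{equation}

\begin{lemma}\label{lem}
Assume A1. Let $f_t(x)=f(Y_t,Y_{t-1},\dots;x)$ be measurable and a.s.\ continuous in $x$ on a set $X\subset\R^p$, with $\E\sup_X|f_t|<\infty$. Put $F(x)=\E f_t(x)$. Outside a single null set, $\bar f_{T_n}(x_n)\to F(x)$ whenever $T_n\to\infty$ and $x_n\to x$ in $X$.
\end{lemma}

\begin{proof}
It suffices to treat real $f_t$. Let $B$ range over the non-empty intersections of $X$ with open balls of rational centre and radius. Each $\sup_Bf_t$ is measurable, by continuity, and integrable. Discard the countably many null sets on which Birkhoff's theorem fails for these variables. If $x\in B$, then eventually $x_n\in B$, so
\[
\limsup_n\bar f_{T_n}(x_n)\le\E\sup_Bf_t .
\]
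As $B$ shrinks to $x$, the right side tends to $F(x)$ by dominated convergence. The same argument applies to $-f_t$.
\end{proof}

\subsubsection*{Proof of Theorems \ref{thm1} and \ref{thm2}}

Parts (a) and (b) are proved for \eqref{est} with an \emph{arbitrary} $\Tc$-valued estimator $\hat\tau$ such that $\hat\tau\to\tau_0$ a.s. Theorem~\ref{thm1} is then the case $W_t(\tau)\equiv W_{1t}$, $K_t=0$, $\hat\tau=\tau_0$. Together with B2, it shows that $\hat\tau=(\hat\theta_1,\hat\gamma)$ is such an estimator, as Theorem~\ref{thm2} requires.

\medskip\noindent\emph{(a) Consistency.}
Let $L(\theta)=\E l_t(\theta,\tau_0)$. For the inner product $\E(a'W_tb)$, the vectors $\eps_t$ and $e_t(\theta)$ have finite norm by A2. Their difference $\Delta_t=\lambda_t(\theta)-\lambda_t(\theta_0)$ is orthogonal to $\eps_t$ by \eqref{orth}. Hence, by A3--A4,
\begin{equation}\label{pyth}
L(\theta)=L(\theta_0)+\E(\Delta_t'W_t\Delta_t)>L(\theta_0)\qquad\text{for }\theta\ne\theta_0 .
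\end{equation}
By \eqref{mv}, $|l_t(\theta,\tau)|\le l_t(\theta,\tau_0)+\operatorname{diam}(\Tc)K_t|e_t(\theta)|^2$ on $\Theta\times\Tc_0$, so A2 and B1 allow Lemma~\ref{lem} to be applied to $l_t$. Fix a path on which its conclusion holds and $\hat\tau\to\tau_0$. If $\hat\theta\to\theta^*$ along a subsequence, the inequality $\bar l_T(\hat\theta,\hat\tau)\le\bar l_T(\theta_0,\hat\tau)$ gives $L(\theta^*)\le L(\theta_0)$ in the limit. So $\theta^*=\theta_0$ by \eqref{pyth}. Since $\Theta$ is compact, $\hat\theta\to\theta_0$.

\medskip\noindent\emph{(b) Expansion and normality.}
Write $x=(\theta,\tau)$, $x_0=(\theta_0,\tau_0)$ and $\hat x=(\hat\theta,\hat\tau)$. Let $X=U\times\Tc_0$, where $U\subset\Theta$ is an open ball centred at $\theta_0$ (A7). The score is
\[
s_t(x)=-\tfrac12\nabla_\theta l_t(x)=Z_t(x)e_t(\theta),\qquad Z_t(x)=D_t(\theta)'W_t(\tau).
\]
Let $J_t$ be its Jacobian in $x$ at $x_0$. Define $r_t$ on $X$ by $r_t(x_0)=0$ and
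\begin{equation}\label{lin}
s_t(x)=s_t(x_0)+J_t(x-x_0)+|x-x_0|\,r_t(x).
\end{equation}
The function $r_t$ is continuous; at $x_0$ this is the definition of the derivative.

Both $J_t$ and $r_t$ are dominated. Indeed, $A_t=\sup_U\|\partial s_t(\theta,\tau_0)/\partial\theta'\|$ is integrable by A5, since the entries of this matrix are $(\partial_k\partial_l\lambda_t)'W_te_t-(\partial_k\lambda_t)'W_t\,\partial_l\lambda_t$. Changing first $\tau$, by \eqref{mv}, and then $\theta$ gives
\begin{align*}
|s_t(x)-s_t(x_0)|&\le|s_t(\theta,\tau)-s_t(\theta,\tau_0)|+|s_t(\theta,\tau_0)-s_t(x_0)|\\
&\le C_t|\tau-\tau_0|+A_t|\theta-\theta_0|,
\end{align*}
with $C_t$ as in B3*. The $\theta$- and $\tau$-blocks of $J_t$ have norms at most $A_t$ and $C_t$, by the definitions of $A_t$ and $K_t$. Hence $\|J_t\|\le A_t+C_t$ and $\sup_X|r_t|\le2(A_t+C_t)$.

For an increment $h=(u,v)$ of $x$, the product rule gives
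\[
J_th=-D_t'W_tD_t\,u+\dot Z_t[h]\,\eps_t ,
\]
where $\dot Z_t[h]$, the derivative of $Z_t$ at $x_0$ in the direction $h$, is $\F_{t-1}$-measurable. The last term is integrable because the other two are, so it has mean zero by \eqref{orth}. Thus $\E J_t=(-H_W,\ 0)$.

Almost surely, $\hat x\to x_0$ by (a), $\bar J_T\to(-H_W,\ 0)$ by Birkhoff's theorem, and $\bar r_T(\hat x)\to0$ by Lemma~\ref{lem}. For large $T$ one has $\hat x\in X$, so $\hat\theta$ is an interior minimizer and $\bar s_T(\hat x)=0$. Put $\hat u=\hat\theta-\theta_0$ and $\hat v=\hat\tau-\tau_0$. Averaging \eqref{lin} at $x=\hat x$ yields
\[
0=S_T-H_W\hat u+o(|\hat u|+|\hat v|).
\]
Hence eventually $|\hat u|\le|H_W^{-1}S_T|+\frac12(|\hat u|+|\hat v|)$, that is, $|\hat u|\le2|H_W^{-1}S_T|+|\hat v|$. Substituting this bound in the error term proves \eqref{rep}.

The summands $D_t'W_t\eps_t$ of $S_T$ have second moment matrix $G_W$ by A6 and are martingale differences by \eqref{orth}. So $\sqrt T S_T\xrightarrow{d}N(0,G_W)$. Under B4, the error in \eqref{rep} is therefore $o_p(T^{-1/2})$, and $\sqrt T(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma_W)$.

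\medskip\noindent\emph{(c) Efficiency.}
For $W_t=V_t^{-1}$ one has $G_W=H_W=G$, so A6 becomes A6* and $\Sigma_W=G^{-1}$. For any weighting sequence satisfying A6, put $a=H_W^{-1}D_t'W_t\eps_t$ and $b=G^{-1}D_t'V_t^{-1}\eps_t$. Conditioning on $\F_{t-1}$ gives $\E aa'=\Sigma_W$ and $\E ab'=\E bb'=G^{-1}$. Therefore $\Sigma_W-G^{-1}=\E(a-b)(a-b)'$, which is positive semi-definite. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. \emph{J. Econometrics} 237, 105174.
\item Armillotta, M. (2023). Two-stage weighted least squares estimator of multivariate non-negative observation-driven models. arXiv:2310.13487. Numbering refers to the version with this title.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 788--792.
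\item Birkhoff, G. D. (1931). Proof of the ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA} 17, 656--660.
\item Choirat, C., Hess, C. and Seri, R. (2003). A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach. \emph{Ann. Probab.} 31, 63--92.
\item Gourieroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.
\item Jacod, J. and S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.
\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.
\item Klimko, L. A. and Nelson, P. I. (1978). On conditional least squares estimation for stochastic processes. \emph{Ann. Statist.} 6, 629--642.
\item Korf, L. A. and Wets, R. J.-B. (2001). Random lsc functions: an ergodic theorem. \emph{Math. Oper. Res.} 26, 421--445.
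\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~IV, Ch.~36. Elsevier.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\item P\"otscher, B. M. and Prucha, I. R. (1997). \emph{Dynamic Nonlinear Econometric Models: Asymptotic Theory}. Springer.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34, 2449--2495.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.
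\item Wooldridge, J. M. (1994). Estimation and inference for dependent processes. In \emph{Handbook of Econometrics}, Vol.~IV, Ch.~45. Elsevier.
\end{list}

\end{document}
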